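# Limits on the Regret Saved by Transfer Learning in Bayesian Optimisation

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines, up to logarithmic factors, the most that source data can reduce the optimal Bayesian regret of Gaussian process optimisation. The domain is finite, means and variances are bounded, and the source data and the target have a known joint Gaussian law. The kernels are otherwise arbitrary. If the source shares at most $\Gamma\ge1$ nats with the target observations, then $\tilde O(\Gamma/\epsilon^2)$ extra target evaluations replace it to within $\epsilon$ in simple regret, and it saves at most $\tilde O(\Gamma^{1/3}T^{2/3})$ cumulative regret in $T$ rounds. More generally, the optimal regret without the source is at most $m+\varepsilon$ times the optimal regret with it, plus $\tilde O(\Gamma^{1-\alpha_m}T^{\alpha_m})$, where $\alpha_m=2/3,\,4/7,\,8/15,\ldots$. We give matching worst-case instances for $\Gamma$ between a power of $\log T$ and $T$. The saving $\Gamma^{1/3}T^{2/3}$ is attained with constant noise. If the noise level may depend on the point, no factor below $m+1$ allows a smaller remainder.

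## 1 Introduction

Experiments are seldom run in isolation. Someone tuning a model or a manufacturing process usually has records from a related (source) problem, and hopes that they will shorten work on the present (target) one. Bayesian optimisation can use such records by conditioning a joint Gaussian process on them. The basic question is how much this can save.

Shilton et al. (2017) approached the question through information gain. They observed that source data lower the information gain, and with it the GP-UCB regret bound of Srinivas et al. (2010). Lin et al. (2025) obtained a bound with explicit dependence on the source size and on the complexity of the source-target difference. However, a gap between two upper bounds does not measure a saving, since a better method might do as well with no source at all.

This paper compares the optimal regrets themselves: $R_T^*$ without the source and $\tilde R_T^*$ with it. Let $\Gamma\ge1$ bound the drop in information gain that the source causes. For every bounded Gaussian model on a finite domain, every integer $m\ge1$ and every fixed $\varepsilon>0$, we prove

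$$R_T^*\le(m+\varepsilon)\tilde R_T^*+\tilde O\big(\Gamma^{1-\alpha_m}T^{\alpha_m}\big),\qquad \alpha_m=\frac1{2-2^{-m}}.$$

Here $\tilde O$ hides logarithms of $T$ and of the domain size. For example, take a domain of polynomial size and a source carrying polylogarithmic information. A regret polynomially above $T^{2/3}$ cannot be improved even in its leading constant. A regret polynomially above $T^{4/7}$ can asymptotically at best be halved, and one polynomially above $T^{8/15}$ can at best be divided by three.

The contributions are:

- a procedure that imitates any transfer policy without seeing the source data,
- the resulting bounds on the simple and cumulative regret that transfer can save, and
- instances matching the cumulative bounds up to logarithms, with constant noise for the additive saving and point-dependent noise for the sequence of factors.

## 2 Background

### 2.1 Gaussian Processes

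Let $\mathcal X$ have $K\ge2$ points, and let $f\sim\mathrm{GP}(\mu,k)$ with $|\mu(x)|\le1$ and $k(x,x)\le1$. Evaluating $x$ returns $f(x)$ plus independent Gaussian noise of known variance $\sigma^2(x)\in[0,1]$. The source data $y_S$ form a finite vector that is jointly Gaussian with $f$.

Consider evaluations $(x_t,y_t)$. Let $\mu_t$ be the posterior mean after $t$ of them, and let $s_t^2$ be the predictive variance of $y_t$. With the innovation $\xi_t=(y_t-\mu_{t-1}(x_t))/s_t$,

$$\mu_t=\mu_{t-1}+\psi_t\xi_t,\qquad \psi_t(x)=\mathrm{Cov}(f(x),\xi_t),\qquad \textstyle\sum_t\psi_t(x)^2\le1. \tag{1}$$

We set $\xi_t=0$ if $s_t=0$. Tildes denote the same quantities when $y_S$ is also conditioned on. The quantities $s_t,\psi_t,\tilde s_t,\tilde\psi_t$ are computed for a fixed design and depend only on $x_1,\ldots,x_t$. The updates remain valid for adaptively chosen points.

### 2.2 Bayesian Optimisation

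A policy chooses each point from its past observations and private randomness. A *transfer policy* also sees $y_S$. The regret of a point $x$ is $\max f-f(x)$.

Let $R_T^*$ be the infimum over policies of the expected total regret of $T$ evaluations. Let $r_T^*$ be the infimum of the expected regret of one point recommended after $T$ evaluations. Define $\tilde R_T^*$ and $\tilde r_T^*$ likewise over transfer policies. Deterministic policies suffice in these infima.

### 2.3 Information Gain and Regret Bounds

For a multiset $A$ of target points with positive noise, the source lowers the information gain by

$$\mathbb I(y_A;f)-\mathbb I(y_A;f\mid y_S)=\mathbb I(y_A;y_S).$$

For a budget $B\ge2$ and any noise levels, define

$$\Gamma_B=\max\Big\{1,\ \max_{|A|\le B}\mathbb I(y_A;y_S)\Big\},\qquad L=\log(KB).$$

We assume $\Gamma_B<\infty$. If the source consists of evaluations with Gram matrix $\mathbf K_S$ and noise variance $\sigma'^2$, then $\mathbb I(y_A;y_S)\le\frac12\log|\mathbf I+\sigma'^{-2}\mathbf K_S|$ for every $A$.

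Put $\iota_t=\log(s_t/\tilde s_t)$, with $\iota_t=0$ if $s_t=0$. The chain rule and the identity $\mathrm{Cov}(\xi_t,\tilde\xi_t)=\tilde s_t/s_t$ give

$$\textstyle\sum_{t\le B}\iota_t\le\Gamma_B,\qquad \mathrm{Var}(\tilde\xi_t-\xi_t)=2(1-e^{-\iota_t})\le2\iota_t. \tag{2}$$

Throughout, $C$ is an absolute constant that may change between occurrences.

## 3 Transfer Learning in Bayesian Optimisation

The model includes Env-GP, which treats the source-target difference as noise (Joy et al., 2016). It also includes the models that treat the difference as a Gaussian process (Shilton et al., 2017; Lin et al., 2025). Those works bound the regret of particular algorithms. Cheung and Lyu (2024) give upper and lower bounds for unstructured bandits with biased offline data. Russo and Van Roy (2016) and Shufaro et al. (2025) relate regret to information about the optimal action. Simchowitz et al. (2021) control the effect of changing a prior through total variation, which is not small in our setting. We know of no earlier sharp comparison of $R_T^*$ with $\tilde R_T^*$ for general kernels.

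We describe two procedures that use no source data:

- Replay runs a given transfer policy on a fictitious source, and uses extra evaluations to keep the fiction close to the truth.
- Staged Replay restarts this process, so that most extra evaluations are made after they have become cheap.

### 3.1 Replacing the Source 1: Replay

The inputs are a deterministic transfer policy $\pi$, a length $T'$, and a budget of $N\ge1$ extra evaluations. The *current law* is the law of $(f,y_S)$ given any earlier target data. Let $X$ be the point that $\pi$ chooses in round $\tau$, where $\tau\le T'$ is an independent random round with a specified distribution.

Under the current law, list the coordinates of $y_S$ and then the observations of $\pi$. Standardise each given its predecessors, using a fresh standard normal when the conditional variance is zero. Join the partial sums by independent Brownian bridges. This produces a Brownian motion $\omega$ that reveals the data of $\pi$ gradually. Define

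$$p_u(x)=\Pr\{X=x\mid\omega_v,\ v\le u\},\qquad w_u(x)=n\max_{v\le u}p_v(x),\qquad n=\lfloor N/(5L^2)\rfloor.$$

Each $p_u(x)$ is a martingale of a Brownian filtration, so it is continuous. If $n=0$, Replay simply repeats the point of largest current mean. Otherwise it proceeds as follows.

1. Draw $J$ uniformly from $\{n,\ldots,2n-1\}$. Evaluate $J$ independent draws from $p_0$.
2. Draw $\hat y_S$ from the conditional law of $y_S$ given all real observations, and give it to $\pi$. Start a fictitious transcript containing these observations and $\hat y_S$.
3. Extend $\omega$ over the data just given to $\pi$. Whenever the total mass of $w_u$ reaches a new integer, evaluate a point drawn from the latest unit increment of $w$. Omit these evaluations once steps 1 and 3 have used $N$ in total.
4. Evaluate the next point of $\pi$, and give $\pi$ the fictitious outcome. Repeat from step 3 until $T'$ points of $\pi$ have been copied.

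In steps 3 and 4, a real innovation $\xi_t$ adds the outcome

$$\hat y_t=\hat\mu_{t-1}(x_t)+\tilde s_t\xi_t$$

to the fictitious transcript, whose posterior mean is $\hat\mu$. This is the innovation, or Knothe-Rosenblatt, coupling used in causal transport (Backhoff et al., 2017).

Step 3 is needed because a source can become relevant late, after target evaluations have removed a confounder. Its cost is small because the running maxima of a martingale of distributions have expected total mass at most $1+\log K$, however often the policy changes its mind.

### 3.2 Replacing the Source 2: Staged Replay

Given $\theta\in(0,1]$ and integers $T_0\le\cdots\le T_m=T$:

1. For $i=1,\ldots,m$, run Replay from the current law with $T'=T_i$, $N=\lfloor\theta T_{i-1}\rfloor$ and uniform $\tau$. Restart $\pi$ each time.
2. Keep the first $T$ evaluations.

We use the doubly exponential grid of batched bandits (Perchet et al., 2016; Gao et al., 2019), which is why the exponents $\alpha_m$ appear. None of the policies being compared has a limit on its number of batches.

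### 3.3 Regret Bounds

The first result shows that source data amount to at most an additive head start.

**Theorem 1.** *In the model of section 2, let $T\ge0$, $N\ge1$ and $B=T+N+1$. Then*
$$r^*_{T+N}\le\tilde r_T^*+CL^2\sqrt{\Gamma_B/N}.$$

*Proof.* See appendix A. □

**Theorem 2.** *In the model of section 2, with $B=2T$,*
$$0\le R_T^*-\tilde R_T^*\le CL^{3/2}\,\Gamma_B^{1/3}T^{2/3}. \tag{3}$$
*For every integer $m\ge1$ and every $\varepsilon\in(0,1]$, with $B=2mT$,*
$$R_T^*\le(m+\varepsilon)\tilde R_T^*+Cm^{3/2}\varepsilon^{-1/2}L^{5/2}\,\Gamma_B^{1-\alpha_m}T^{\alpha_m}. \tag{4}$$

*Proof.* See appendix A. □

For $T\ge4$, the choice $m=\lceil\log_2\log_2T\rceil$ gives $T^{\alpha_m}\le2\sqrt T$, and so

$$R_T^*\le(\log_2\log_2T+2)\,\tilde R_T^*+\tilde O\big(\sqrt{T\Gamma_B}\big). \tag{5}$$

Joint Gaussianity is essential. The identity of the maximiser carries at most $\log K$ nats and removes all regret.

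The bounds restrict transfer when the regret is large compared with $\sqrt{T\Gamma_B}$. They give no restriction once the regret is already of order $\sqrt T$, as it is up to logarithms for a fixed smooth kernel at long horizons (Iwazaki, 2025). Replay uses the conditional laws $p_u$, and we make no claim about its running time.

Theorem 2 also bounds the cost of learning the difference. Suppose $f=f'+g$, where $g$ is independent of $f'$ and of the source data. Give both policies the source data, and let $g$ play the role of $y_S$. The proof applies unchanged, because it allows a random current law and uses the bound on $\mu$ only through $\mathbb E\|f\|_\infty$. The relevant information is at most $\mathbb I(y_A;g\mid f')\le2m\gamma_T^g$, where $\gamma^g_T$ is the maximum information gain of $g$. Hence the optimal transfer regret is at most $\log_2\log_2T+2$ times that of an oracle that knows the difference, plus $\tilde O(\sqrt{T(1+\gamma_T^g)})$. This holds for every source kernel and every fixed source design.

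## 4 Worst-Case Instances

In this section $m$ is fixed, $T\to\infty$, $\ell=\log T$, and $G$ is an integer with $\ell^{400}\le G\le T/\ell^{400}$. The instances depend on $T$, and we have not optimised the logarithms. Each has the form $f=f'+g$ with independent summands. The source data are at most $mG$ exact evaluations of $f'$, and

$$K\le T^{2m+2},\qquad \Gamma_{2mT}\le mG\ell.$$

**Theorem 3.** *There is such an instance, with $\sigma^2(x)\in\{0,1\}$, and a number $P\ge G^{1-\alpha_m}T^{\alpha_m}/\ell^9$ for which*
$$\tilde R_T^*\le(1+o(1))P,\qquad R_T^*\ge(m+1-o(1))P.$$

*Proof.* See appendix A. □

The instance has $m+1$ subproblems at decreasing scales. One costly group of measurements solves them all, provided that it is the right group, and the source identifies that group. Without the source, the right choice for each scale can only be learned cheaply after the previous scale has been solved. The price is then paid $m+1$ times.

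**Theorem 4.** *For $m=1$ and large $T$ there is such an instance with $\sigma^2(x)\equiv1$ and*
$$R_T^*-\tilde R_T^*\ge G^{1/3}T^{2/3}/\ell^{89}.$$

*Proof.* See appendix A. □

Taking $G=\lfloor\min\{\Gamma/(m\ell),T/\ell^{400}\}\rfloor$ and applying Theorems 2–4 gives the following.

**Corollary.** *Fix $\lambda=1$ or a non-integer $\lambda>1$, and let $m=\lfloor\lambda\rfloor$ and $\ell^{402}\le\Gamma\le T$. Over all models of section 2 with $K\le T^{2m+2}$ and $\Gamma_{2mT}\le\Gamma$,*
$$\sup\big(R_T^*-\lambda\tilde R_T^*\big)=\tilde\Theta\big(\Gamma^{1-\alpha_m}T^{\alpha_m}\big).$$
*For $\lambda=1$ this remains true among models with constant noise.*

## 5 Conclusion

The drop in information gain limits what any transfer method can save in a Gaussian model on a finite domain. The worst-case additive saving is $\tilde\Theta(\Gamma^{1/3}T^{2/3})$. With point-dependent noise, the worst-case ratio rises through the integers as the regret falls towards $\sqrt{T\Gamma}$. It remains open whether these integer ratios are attained with constant noise, and whether $\varepsilon$ can be removed from (4) when $m\ge2$.

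## A Proof of Theorems 1–4

Write $\bar\Phi$ for the standard normal tail. Ville's inequality states that a nonnegative supermartingale satisfies $\Pr\{\sup_t Y_t\ge y\}\le Y_0/y$. It implies

$$\mathbb E\sup\nolimits_t\log Y_t\le1+\log Y_0. \tag{6}$$

Under the current law, let $\bar\mu$ be the mean of $f$ and let $a$ maximise it. Let $U_x=f(x)-f(a)$ have mean $-d_x\le0$ and standard deviation $e_x\le2$. Put

$$r=\mathbb E\max\nolimits_xU_x,\qquad b=4\sqrt L,\qquad c(x)=d_x+be_x.$$

The first lemma uses the monotonicity behind the anti-concentration bound of Chernozhukov et al. (2015).

**Lemma 1.** *Every random point $X$, however it depends on $f$, satisfies*
$$\mathbb Ec(X)\le CL\big(r+\mathbb E[\max f-f(X)]+B^{-3}\big).$$

*Proof.* Fix $z\ge0$, and set $V_x=(U_x-z)/e_x$ for the points with $e_x>0$. The shift $V\mapsto V+\mathrm{Cov}(V,V_x)/b$ raises $V_x$ by $1/b$ and every other coordinate by at most $1/b$. It therefore preserves the event that $x$ is the first maximiser of $V$. Where $V_x-\mathbb EV_x\le b$, it multiplies the Gaussian density by at least $e^{-1-1/(2b^2)}\ge1/3$. Summing over $x$ gives

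$$\Pr\{\max\nolimits_x(U_x+e_x/b)>z\}\le3\Pr\{\max\nolimits_xU_x>z\}+K\bar\Phi(b).$$

Integrate up to $z=2b+1$ and use a union bound beyond it. This yields $\mathbb E\max_x(U_x+e_x/b)\le3r+CB^{-3}$.

If $d_x\le2be_x$, then $c(x)/(3b^2)\le e_x/b$. Otherwise $U_x+c(x)/(3b^2)\le U_x+d_x-be_x$, and the positive parts of these variables have total expectation at most $CB^{-3}$. Hence

$$\mathbb E\max\nolimits_x\big(U_x+c(x)/(3b^2)\big)\le3r+CB^{-3}.$$

Evaluate at $X$ and use $-\mathbb EU_X\le\mathbb E[\max f-f(X)]$. □

**Lemma 2.** *Suppose at most $B-T'-N$ evaluations precede Replay. Let $\tilde r$ be the expected regret of $X$ when $\pi$ is run with the genuine source under the current law. Conditionally on the earlier data:*

*(a) the $\tau$-th copied point has expected regret at most $\tilde r+CL^2\sqrt{\Gamma_B/N}$;*

*(b) the extra evaluations have expected total regret at most $CN(r+\tilde r)+C(1+\|\bar\mu\|_\infty)/B$.*

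*Proof.* If $n=0$, both claims follow from $r\le\sqrt{2\log K}$. Assume $n\ge1$.

*The fictitious experiment.* Each nondegenerate $\xi_t$ is standard normal given everything Replay has seen or drawn. So the fictitious transcript has exactly the law of a genuine experiment in which $\pi$ receives $y_S$ and ignores the extra evaluations. In particular, $\omega$ is Brownian, $X$ has law $p_0$, and $(\omega,\tau)$ is independent of the random seeds that select the extra points.

Let $\delta=\hat\mu-\mu_t$ be the difference of the two posterior means. The real expected regret of $X$ is $\tilde r+\mathbb E\delta(X)$, with $\delta$ taken just before $X$ is evaluated.

For each $x$, $\delta(x)$ is a martingale with conditionally Gaussian increments. The first increment occurs in step 2. Its variance $D(x)$ is the reduction that the source makes to the posterior variance of $f(x)$ at that time. The later increments are $h_t(x)\xi_t$, where $h_t=\tilde\psi_t-\psi_t$.

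Let $V_t(x)$ be the accumulated variance, and let $V(x)=D(x)+\sum_th_t(x)^2$ be its final value. Apply (6) to $\sum_x\exp(\lambda\delta_t(x)-\lambda^2V_t(x)/2)$ and optimise over $\lambda>0$. This gives

$$\mathbb E\delta(X)\le\sqrt{2(1+\log K)\,\mathbb EV(X)}. \tag{7}$$

*The first increment.* The function $D$ depends only on the locations in step 1, and $X$ is distributed as one more independent draw from $p_0$. An evaluation at $x$ has $\iota=-\frac12\log(1-D(x)/s^2)\ge D(x)/4$, because $s^2\le2$. Averaging over $J$ and using (2) gives $\mathbb ED(X)\le4\Gamma_B/n$.

*The evaluation limit.* At any stopping time $u$, Ville's inequality gives

$$\mathbb E[w_{\rm end}(x)-w_u(x)\mid\omega_v,\,v\le u]\le np_u(x)\log(1/p_u(x)). \tag{8}$$

The right sides sum to at most $n\log K$. The total mass of $w$ is continuous, so each further increase of $en\log K$ has conditional probability at most $1/e$. We have $N-J\ge3nL^2\ge en\lceil\log B\rceil\log K$. Therefore an evaluation is omitted with probability at most $1/B$.

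*The later increments.* Write $f(x)=\bar\mu(x)+\phi_x^{\rm T}\vartheta$, where $\vartheta$ is standard normal in $\mathbb R^K$ and $|\phi_x|\le1$. List the first $n$ points of step 1, followed by the points of step 3, as $X_1,X_2,\ldots$. Let $Q_j$ be the mean of $\phi_x\phi_x^{\rm T}$ under the distribution from which $X_j$ is drawn.

We use the matrix Chernoff method. For a fixed symmetric $H$ and a random symmetric $Y$, Corollary 3.3 of Tropp (2012) states that $\mathbb E\,\mathrm{tr}\exp(H+Y)\le\mathrm{tr}\exp(H+\log\mathbb Ee^Y)$. Since $e^{-z}\le1-z/2$ on $[0,1]$, it follows that

$$\Psi_i=\mathrm{tr}\exp\textstyle\sum_{j\le i}\big(\tfrac12Q_j-\phi_{X_j}\phi_{X_j}^{\rm T}\big)$$

is a supermartingale conditionally on $\omega$ and $J$. By (6), $\Lambda=\sup_i\log\Psi_i$ satisfies $\mathbb E\Lambda\le1+\log K$. For every $i$,

$$\textstyle\sum_{j\le i}Q_j\preceq2\sum_{j\le i}\phi_{X_j}\phi_{X_j}^{\rm T}+2\Lambda\mathbf I. \tag{9}$$

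Consider an evaluation $t$ made at Brownian time $u$, before any omission. For the fixed design, $\tilde\xi_t-\xi_t$ is uncorrelated with every earlier target observation. Let $v=\mathrm{Cov}(\vartheta,\tilde\xi_t-\xi_t)$, so that $h_t(x)=\phi_x^{\rm T}v$. The covariance of $\tilde\xi_t-\xi_t$ with the noise at an earlier point $X_j$ is then $-h_t(X_j)$. The noise variances are at most one, so Bessel's inequality and (2) give

$$|v|^2+\textstyle\sum_{j\text{ earlier}}h_t(X_j)^2\le2\iota_t.$$

The sampling distributions of the earlier $X_j$ sum to $w_u$, apart from a remainder of mass at most one. With (9), this gives

$$n\textstyle\sum_xp_u(x)h_t(x)^2\le\sum_xw_u(x)h_t(x)^2\le4(\Lambda+1)\iota_t.$$

The design up to evaluation $t$, and hence $h_t$, is determined by the seeds and by $\omega$ up to the stopping time $u$. Given these, $X$ has law $p_u$. So the evaluations before any omission contribute at most $4(2+\log K)\Gamma_B/n$ to $\mathbb EV(X)$.

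By (1), $\sum_th_t(x)^2\le4$, so the remaining evaluations contribute at most $4/B$. Thus $\mathbb EV(X)\le CL\Gamma_B/n$, and (7) proves (a).

*The cost of the extra evaluations.* For every $x$,

$$\max f-f(x)\le\max\nolimits_{x'}U_{x'}+c(x)+\max\nolimits_{x'}(-U_{x'}-c(x'))_+.$$

Over at most $N$ evaluations, the first and last terms contribute at most $N(r+CB^{-3})$ in expectation. By (8), the middle term contributes at most

$$n\textstyle\sum_xc(x)p_0(x)\big(2+\log(1/p_0(x))\big).$$

Now use $p\log(1/p)\le4Lp+(KB)^{-4}$ and $c(x)\le2\|\bar\mu\|_\infty+2b$. Lemma 1, applied in the genuine experiment, together with $nL^2\le N$, proves (b). □

**Theorem 1:** Treat the recommendation of a transfer policy as its $(T+1)$-th point. Apply Lemma 2(a) with $\tau=T'=T+1$. The last copied point is recommended and need not be evaluated.

**Theorem 2:** Regret is nonnegative, so discarding evaluations after the $T$-th cannot increase it. Also $\mathbb E\|f\|_\infty\le C\sqrt L$, so any $N$ evaluations cost at most $CN\sqrt L$. Fix a transfer policy with expected total regret $\rho$ over $T$ rounds.

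For (3), let $N=\lceil L\Gamma_B^{1/3}T^{2/3}\rceil$. If $N>T$, the bound is trivial. Otherwise Lemma 2(a) with uniform $\tau$ gives

$$R_T^*\le\rho+CTL^2\sqrt{\Gamma_B/N}+CN\sqrt L,$$

as required. The left inequality in (3) holds because a transfer policy may ignore the source.

For (4), write $\alpha=\alpha_m$, $H=L^4\Gamma_B/\theta$ and $E=H^{1-\alpha}T^\alpha$. If $H>T$, then $R_T^*\le C\sqrt L\,E$. Otherwise run Staged Replay with

$$T_i=\big\lceil H(T/H)^{\alpha(2-2^{-i})}\big\rceil,\qquad i=0,\ldots,m.$$

It makes between $T$ and $2mT$ evaluations, and $T_i\sqrt{H/T_{i-1}}\le2E$.

In stage $i$, averaging over the earlier data gives $\mathbb E\tilde r\le\rho/T_i$. By Lemma 2(a), the copied points of that stage cost at most $\rho+CE$. At the end of the stage, the point of largest posterior mean is at least as good in expectation as a random copied point. So the next stage starts with $\mathbb Er\le(\rho+CE)/T_i$.

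By Lemma 2(b), the extra evaluations of each stage $i\ge2$ cost at most $C'\theta(\rho+E)+C\sqrt L/B$, for an absolute constant $C'\ge1$. Those of stage 1 cost at most $C\sqrt L\,E$. Hence

$$R_T^*\le m(1+C'\theta)\rho+C(m+\sqrt L)E.$$

Take $\theta=\varepsilon/(C'm)$, use $1-\alpha\le1/2$, and let $\rho\downarrow\tilde R_T^*$. This proves (4).

The lower bounds use two facts about a list of independent normals. An observation $\eta V_j+\mathcal N(0,1)$ is said to have *precision* $\eta^2$.

**Lemma 3.** *Let $V_1,\ldots,V_J$ be independent standard normals, with $2\ell\le J\le T$ and $T$ large.*

*(a) For $0<\Delta\le1/\ell$, the expected number of indices within $\Delta$ of the maximum is at most $1+C\Delta\sqrt\ell+1/T$.*

*(b) An adaptive procedure using total precision at most $\Pi$ outputs the maximiser with probability at most $1/T+C\ell(1+\Pi\ell)/J$.*

*Proof.* (a) Let $Y$ be the maximum of $J-1$ of the variables. The expected number is $J\,\mathbb E\bar\Phi(Y-\Delta)$, while $J\,\mathbb E\bar\Phi(Y)=1$. The normal hazard rate at $y$ is at most $y_++1$. So on $Y\le3\sqrt\ell$ the ratio of the two tails is at most $e^{\Delta(3\sqrt\ell+1)}$. The other case contributes at most $J\bar\Phi(3\sqrt\ell-\Delta)\le1/T$.

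(b) Choose $z$ with $\bar\Phi(z)=\ell/J$. Then $\Pr\{\max V<z\}\le1/T$. Let $\Pr_j$ be the transcript law conditional on $V_j\ge z$, and let $\mathrm{KL}_j=\mathrm{KL}(\Pr\|\Pr_j)$.

Couple the two priors by replacing $V_j$ with an independent $V'$ conditioned to exceed $z$. Convexity and the chain rule give $\mathrm{KL}_j\le\frac12\mathbb E[\Pi_j(V_j-V')^2]$, where $\Pi_j$ is the precision spent on $j$ under $\Pr$. Hence $\sum_j\mathrm{KL}_j\le C\Pi\ell$.

The Hellinger triangle inequality gives $\Pr_j(F)\le2\Pr(F)+2\mathrm{KL}_j$ for every event $F$. For the output $\hat j$, therefore,

$$\Pr\{V_{\hat j}\ge z\}=\frac\ell J\sum\nolimits_j\Pr\nolimits_j\{\hat j=j\}\le\frac\ell J(2+C\Pi\ell).\qquad\square$$

**The instances.** The domain consists of *candidates* and *probes*. A candidate specifies, at each level $i=0,\ldots,m$, a group $a_i$ and an index $j_i\le M$. Level 0 has one group and every other level has $G$. A candidate has unit noise and value

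$$f(x)=\textstyle\sum_{i=0}^m\eta_i\big(\kappa Z_{i,a_i}+W_{i,a_i,j_i}\big),\qquad\kappa=4\ell/\Delta.$$

Here $Z_{0,1}=0$, and all other $Z$ and $W$ are independent standard normals. Probes have mean $-1$ and do not involve $Z$.

Let $f'$ be the part of $f$ that involves $Z$. The source consists of at most $mG$ values that determine $f'$. They reveal all differences $Z_{i,a}-Z_{i,a'}$, and $Z$ itself when $m=1$. Conditioning on all variables other than $Z$ shows that $\Gamma_{2mT}\le\frac12mG\log(1+2mT)\le mG\ell$.

Only polynomially many standard normal variables occur below. All are at most $\ell$ in absolute value, outside an event of probability smaller than every power of $1/T$. By Cauchy-Schwarz, this event changes expected regrets by $o(1)$, and we disregard it.

Let $a_i^*$ maximise $Z_{i,\cdot}$, and let $j_i^*$ maximise $W_{i,a_i^*,\cdot}$. Call a group *shortlisted* if its $Z$ is within $\Delta$ of the maximum at its level. By the choice of $\kappa$, every entry of any other group is worse than every entry of group $a_i^*$. By Lemma 3(a), each level has $1+o(1)$ shortlisted groups in expectation. By the same lemma, except with probability $O(\Delta\sqrt\ell)$,

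$$\text{every candidate with }(a_i,j_i)\ne(a_i^*,j_i^*)\text{ has regret at least }\eta_i\Delta. \tag{10}$$

**Theorem 3:** Set $\Delta=1/\ell$ and

$$P=\big\lfloor G\big(T/(G\ell^{13})\big)^{\alpha_m}\big\rfloor,\quad M=\lfloor P/\ell\rfloor,\quad\eta_i=\ell^{-10}(G/P)^{1-2^{-i}},\quad n_{i+1}=\lceil\ell^2P/\eta_i\rceil.$$

For large $T$ we have $n_1\le\cdots\le n_{m+1}\le T/2$, and

$$n_{i+1}\eta_i^2\le M/\ell^3\quad(i\ge0),\qquad n_i\kappa^2\eta_i^2\le G/\ell^3\quad(i\ge1). \tag{11}$$

For every choice $(a_1,\ldots,a_m)$, create a *package* of $P$ noise-free probes. This is a Gaussian version of a ramp secret-sharing scheme (Blakley and Meadows, 1984). Let $P'=P-(m+1)M$, and let $\zeta>0$ be sufficiently small in terms of $T$ and $m$. Form a polynomial $q$ of degree below $P$. Its lowest $P'$ coefficients are fresh standard normals. Its other coefficients are the variables $\zeta W_{i,a_i,j}$, for $0\le i\le m$ and $j\le M$. The probes have values $-1+\zeta q(1),\ldots,-1+\zeta q(P)$.

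Each probe has regret $1+o(1)$, and a whole package determines its $W$ variables. Call a package *opened* once $P'$ distinct probes in it have been evaluated.

Any $P'$ rows of the Vandermonde matrix of the fresh coefficients are linearly independent. So, until a package is opened, each new value of $q$ has conditional variance bounded below independently of $\zeta$. Deleting a list of $W$ variables from the polynomial shifts its conditional mean by $O(\zeta)$. By the chain rule, deleting a list from all packages therefore changes the transcript law by $o(1)$ in total variation, up to the first opening of a package containing that list.

With the source, evaluate the package $(a_1^*,\ldots,a_m^*)$, and one further package for each other shortlisted group. This identifies the maximiser at expected cost $(1+o(1))P$.

Now fix a policy without the source. The following two statements hold with probability $1-o(1)$.

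1. For each $i\ge1$, none of the first $m$ opened packages both has $a_i=a_i^*$ and is opened before the $n_i$-th candidate evaluation. To see this, condition on all variables other than $Z_{i,\cdot}$. Then apply Lemma 3(b) and (11) to the group named by each of these packages.
2. For each $i\ge0$, at most half of the first $n_{i+1}$ candidate evaluations both use $(a_i^*,j_i^*)$ and precede the opening of any package with $a_i=a_i^*$. To see this, condition on $Z$, delete $W_{i,a_i^*,\cdot}$ from the packages, and condition on all variables outside that list. Apply Lemma 3(b) and (11) to a uniformly chosen one of these evaluations, and then Markov's inequality.

Assume these statements and (10). Suppose that at most $m$ packages are opened and that the total regret is at most $(m+1)P$. Then at least $T/2$ evaluations are of candidates.

For each $i$, a package with $a_i=a_i^*$ must be opened before candidate evaluation $n_{i+1}$. Otherwise statement 2 gives regret at least $n_{i+1}\eta_i\Delta/2\ge\ell P/2$. For $i\ge1$, statement 1 places this opening after candidate evaluation $n_i$. These $m+1$ intervals are disjoint, so $m+1$ packages are opened, which is a contradiction.

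The regret is therefore at least $(m+1)P'(1-o(1))$ with probability $1-o(1)$. This proves the theorem.

**Theorem 4:** Take $m=1$, $\Delta=\ell^{-12}$ and

$$P=\lceil G^{1/3}T^{2/3}\ell^{-88}\rceil,\quad M=\lceil\ell^{-61}P\rceil,\quad\eta_0=\ell^{-96},\quad\eta_1=\ell^{53}P/T.$$

The range of $G$ gives $P\le2T\ell^{-221}$ and $T(\eta_0+\eta_1)M^{-1/2}=o(P)$.

Let $\beta_0=\ell^{-32}$ and $\beta_1=\ell^{-42}$. For each $(j_0,a,j_1)$, create a pair of unit-noise probes with values

$$-1\pm\beta_0W_{0,1,j_0}+\beta_1W_{1,a,j_1}.$$

Each probe has regret $1+O(\ell^{-31})$, and each candidate has regret $o(1)$. A pair yields independent observations of its two $W$ variables, with precisions $2\beta_0^2$ and $2\beta_1^2$.

*Searching a list.* Observe each of its $M$ entries with precision $\ell^6$. Keep those within $2\ell^{-2}$ of the best estimate, and divide a further precision $M\ell^6$ equally among them. The maximiser is kept, and every kept entry is within $4\ell^{-2}$ of it. By Lemma 3(a), the largest final estimation error among the kept entries has expectation $O(M^{-1/2})$.

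This search takes at most $P_0=2\lceil2\ell^9P\rceil$ probes at level 0, and at most $4\ell^{29}P$ probes for a group at level 1. Searching level 0 and every shortlisted group gives $\tilde R_T^*\le5\ell^{29}P$.

We may assume $R_T^*\le\tilde R_T^*+P$, since otherwise the claim holds. Fix a policy $\pi$ without the source whose expected regret is at most $R_T^*+1\le\ell^{30}P$. Let $N_{\rm in}$ and $N_{\rm out}$ count its probes inside and outside the shortlisted groups. We use Lemma 3(b) with a uniformly chosen evaluation and Markov's inequality, as in statement 2 above.

*First, $N_{\rm out}\ge P/2$ with probability $1-o(1)$.* Stop $\pi$ after $P$ probes or $n=\lceil\ell^{128}P\rceil$ candidates, whichever comes first. It has then spent precision $O(M/\ell^3)$ on level 0 and $O(G/\ell^4)$ on $Z$.

If the candidates come first, then outside an event of probability $o(1)$, half of them miss $j_0^*$. By Lemma 3(a), applied with gap $1/\ell$, they then cost at least $n\eta_0/(2\ell)\ge\ell^{31}P/2$. Such a regret has probability $o(1)$. So with probability $1-o(1)$ the probes come first, at most half of them use $a_1^*$, and $a_1^*$ is the only shortlisted group.

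*Second, $\Pr\{N_{\rm in}<P_0\}=O(\ell^{-11})$.* Stop $\pi$ at its $P_0$-th shortlisted probe. The precision it has spent on $W_{1,a_1^*,\cdot}$ is at most $P_0\beta_1^2+T\eta_1^2=O(M\ell^{-14})$. So, except with probability $O(\ell^{-12})$, at most $T/4$ candidates before the stop use $(a_1^*,j_1^*)$. If the stop never occurs and (10) holds, the regret is then at least $\frac34T\eta_1\Delta=\frac34\ell^{41}P$. Markov's inequality proves the claim.

*A better transfer policy.* Simulate $\pi$ on a function built from the true $Z$, the true $W$ of the shortlisted level-1 groups, and fresh copies of all other $W$. This function has the prior law.

The simulation needs observations of the shortlisted variables, with precision $\beta_1^2$ for each probe and $\eta_1^2$ for each candidate. Obtain them by evaluating real pairs on demand. The observations of one variable are increments of a Brownian motion with that variable as its drift, so Brownian bridges divide them exactly into the required precisions.

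Use the free index $j_0$ of these pairs to search the true level 0, adding pairs if fewer than $P_0$ probes have been used. The number $N'$ of real probes is at least $N_{\rm in}$, and

$$\mathbb EN'\le\mathbb EN_{\rm in}+T\eta_1^2/\beta_1^2+O(M)+P_0\Pr\{N_{\rm in}<P_0\}=\mathbb EN_{\rm in}+o(P).$$

Next play the candidates that $\pi$ chose, with $j_0$ replaced by the result of the search and each non-shortlisted group replaced by $a_1^*$. Their level-1 regret is no greater than in the simulation, and their expected level-0 regret is $o(P)$. At most $N_{\rm out}$ rounds remain. Fill them with any candidate, or truncate the sequence if it exceeds $T$.

Since $\mathbb EN_{\rm in}\le2\ell^{30}P$, the variation in probe regret contributes $o(P)$. The expected saving over $\pi$ is thus at least $(1-o(1))\mathbb EN_{\rm out}-o(P)\ge P/3$. Hence $R_T^*-\tilde R_T^*\ge P/3-1$, which completes the proof.
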